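\documentclass{article}
\usepackage{amsmath,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newenvironment{proof}{{\noindent\textbf{Proof:}}}{\hfill\rule{2mm}{2mm}\par}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Exact Formulations of Free Material Design\\ with Small Matrix Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unknowns of free material design are matrices of order $k=3$ or $6$, and its constraints contain the inverse of a large stiffness matrix. Ko\v{c}vara, Nesterov and Xia removed the inverse by a nonlinear saddle-point form whose subproblems have order $k$. We ask whether there is an exact linear conic form with blocks of the same order. There is one if and only if the lower bound $r$ on the eigenvalues of the material is positive. On a regular mesh with $m$ elements, $L$ loads and trace bound $\rho$, the compliance constraints take $\Theta\big(mL(\rho/r)^{(k+1-d)/2}\big)$ semidefinite blocks of order $d$, for $2\le d\le k+1$. If only the trace of the material is kept as a variable, the least block order on a simplicial mesh is $\min\{k,L\}+1$ for $r=0$ and $\max\{2,\min\{k,L\}\}$ for $r>0$. In particular, the worst-case two-load problem has an exact second-order cone form precisely when $r>0$. All the lower bounds come from one lemma on the Hessians of valid inequalities. In the appendix we show that the nuclear norm of $k\times n$ matrices, $k\ge2$, has least block order $k+1$ for $n>k$, but only $k$ for $n=k$.
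\end{abstract}

\textbf{keywords} free material optimization, semidefinite programming, second-order cone, extended formulation, lower bounds, nuclear norm.

\textbf{AMS} 90C22, 90C25, 74P05, 14P10

\section{Introduction}

\textit{Free material optimization (FMO)} seeks the best elastic body when the elasticity tensor may be chosen independently at every point. The model goes back to \cite{BGHPT,Rin}. We use the discretized minimum-cost version studied by Ko\v{c}vara, Nesterov and Xia \cite{KNX}.

Write $S_k$ for the symmetric matrices of order $k$ and $S_k^+$ for the positive semidefinite ones. The body has $m$ finite elements, $N$ degrees of freedom and $q$ integration points per element. Element $i$ is filled with a material $E_i\in S_k$, where $k=3$ in the plane and $k=6$ in space. The matrix $B_{i,l}\in\R^{k\times N}$ gives the strain at the $l$th point of element $i$, multiplied by the square root of the quadrature weight. The \textit{stiffness matrix} is
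$$
A(E)\defeq\sum_{i=1}^m A_i(E_i),\qquad A_i(U)\defeq\sum_{l=1}^q B_{i,l}^TUB_{i,l}.
$$
We write $A(I)$ when every $E_i$ is the identity. For $A\succeq0$, the \textit{compliance} under a load $f$ is
$$
c(A,f)\defeq\sup_y\,\{2\la f,y\ra-\la Ay,y\ra\}.
$$
It equals $\la f,x\ra$ if $Ax=f$, and it is infinite if this equation has no solution. The admissible materials are
$$
Q\defeq\{U\in S_k\colon U\succeq rI,\ \tr U\le\rho\},
$$
where $r\ge0$, $\rho>0$ and $\rho\ge2kr$. We put $\rho'\defeq\rho-kr$ and call $\kappa\defeq\rho/r$ the \textit{contrast}. Given loads $f_1,\dots,f_L$ and a bound $\gamma>0$, the design problem is
\begin{equation}\label{FMO}
\min_{E\in Q^m}\ \sum_{i=1}^m\tr E_i\qquad\text{s.t.}\quad c(A(E),f_j)\le\gamma,\quad j=1,\dots,L.
\end{equation}
The model in \cite{KNX} also has a lower bound on the trace, which we take to be inactive.

Several reformulations of FMO avoid $A(E)^{-1}$. Zowe et al.\ \cite{ZKB} eliminate the material and arrive at convex programs of a special form. Ben-Tal et al.\ \cite{BKNZ} write the multiple-load problem as a semidefinite program. For topology optimization, Ko\v{c}vara \cite{Koc} splits the Schur complement form of the compliance constraint into small matrix inequalities, and Handa et al.\ \cite{HTFMK} extend this \textit{arrow decomposition} to polynomial matrix inequalities. Applied at every integration point, such a splitting turns \eqref{FMO} into a program with blocks of order $k+1$. For trusses it gives blocks of order two, that is, a second-order cone program, for any number of loads \cite{BN}.

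The subproblems in \cite{KNX} have order $k$, the order of the material itself. They are coupled through the nonlinear terms $\la A(E)x_j,x_j\ra^{1/2}$, which are the reason given there for using a subgradient method. This suggests a question. Can \eqref{FMO} be written exactly with blocks of order $k$ and linear coupling only? If so, how many blocks are needed, and can they be smaller still?

The known general results do not settle this. Gouveia et al.\ \cite{GPT} characterize conic representations by factorizations of the slack operator. Fawzi \cite{Faw} proves that $S_3^+$ is not second-order cone representable. Averkov \cite{Ave} proves that $S_p^+$ needs blocks of order $p$, and Saunderson \cite{Sau} extends the argument to other cones. These proofs use only which points lie on which faces. Fawzi and Safey El Din \cite{FS} and Li and Shu \cite{LS} bound the size of a representation through an algebraic degree or a dimension, and both quantities stay bounded as $\kappa$ grows. In the positive direction, Scheiderer \cite{Sch21,Sch25} obtains second-order cone representations of closed convex semialgebraic sets in the plane and of semialgebraic bodies with Nash-smooth, positively curved boundary. The sets in \eqref{FMO} are neither smooth nor strictly convex.

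In this paper we show that the answer is governed by the eigenvalue bound $r$. Every exact formulation, however its auxiliary variables are chosen, yields a splitting of $A(E)$ along fixed subspaces. From this we get the number of blocks of each order, up to a factor independent of $m$, $L$ and $\kappa$. We then allow the material to be eliminated. On a simplicial mesh with $L\ge2$ loads, a positive $r$ lowers the least block order by exactly one. To our knowledge, these are the first lower bounds for conic formulations of FMO, and the first exact second-order cone form of the worst-case two-load problem.

Section \ref{S:conic} contains the definitions. In Section \ref{S:structure} we describe the structure of exact formulations, and in Section \ref{S:number} we count their blocks. Section \ref{S:reduced} treats the elimination of the material, and Section \ref{S:examples} lists the cases met in elasticity. The Appendix deals with the nuclear norm.

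\section{Conic Formulation}\label{S:conic}

In this part, we say what an exact formulation is and what we need from the mesh.

A \textit{lift} of a set $G$ with $n$ blocks of order at most $d$ is a description
$$
G=\{w\colon\exists\,\xi\ \text{with}\ (w,\xi)\in\mathcal P,\ Z_1(w,\xi)\succeq0,\dots,Z_n(w,\xi)\succeq0\},
$$
where $\mathcal P$ is a polyhedron and the $Z_\nu$ are affine maps into symmetric matrices of order at most $d$. Linear constraints are not counted. Affine images, preimages and sections of $G$ have lifts with the same blocks. The case $d=2$ is second-order cone programming.

We first regard the loads and the compliance bounds, one for each load, as right-hand sides. Denote
$$
\mathcal F\defeq\{(E,f_1,\dots,f_L,\gamma_1,\dots,\gamma_L)\colon E\in Q^m,\ c(A(E),f_j)\le\gamma_j\ \text{for all }j\}.
$$
A \textit{formulation} is a lift of a set $G$ with $G\cap\{E\in Q^m\}=\mathcal F$. Thus the $m$ blocks $E_i\succeq rI$, which have order $k$, are not counted either. Fixed data are considered in \S\ref{SS:fixed}.

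The following splitting is classical; compare \cite{BN,Koc}.

\begin{lemma}\label{lm:split}
Let $A=\sum_aT_a^TW_aT_a$ with $W_a\succeq0$. Then $c(A,f)\le\gamma$ if and only if there are vectors $\sigma_a$ and numbers $g_a$ with
$$
\sum_aT_a^T\sigma_a=f,\qquad\sum_ag_a\le\gamma,\qquad
\begin{pmatrix}W_a&\sigma_a\\ \sigma_a^T&g_a\end{pmatrix}\succeq0 .
$$
\end{lemma}
\begin{proof}
Evaluating the blocks at $(T_ay,-1)$ and adding gives $2\la f,y\ra-\la Ay,y\ra\le\gamma$. Conversely, solve $Ax=f$ and take $\sigma_a=W_aT_ax$ and $g_a=\la\sigma_a,T_ax\ra$.
\end{proof}

For subspaces $H_1,\dots,H_n$, let $K(H_1,\dots,H_n)$ be the convex cone generated by the matrices $hh^T$ with $h\in\bigcup_\nu H_\nu$. Its members are sums of squares of linear forms taken from the $H_\nu$. Composing them with a linear map gives a cone of the same kind, with no more subspaces and no larger dimensions.

\paragraph{The mesh.}
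For the lower bounds we fix a set $J$ of $m_0\ge1$ elements, a number $\beta$ and a linear map $R\colon(\R^k)^J\to\R^N$ such that
\begin{equation}\label{mesh}
\la A_i(U)R\varepsilon,R\varepsilon\ra=\la U\varepsilon_i,\varepsilon_i\ra\quad(i\in J,\ U\in S_k),
\qquad R^TA(I)R\preceq\beta I .
\end{equation}

On a shape-regular mesh of linear, bilinear or trilinear elements, such data are obtained as follows. Among the elements without a fixed node, choose $J$ greedily so that no element touches two members of $J$. For $i\in J$, with volume $|\Omega_i|$, take the affine field that has strain $|\Omega_i|^{-1/2}\varepsilon_i$, has no rotation, and vanishes at a point of element $i$. Let $R\varepsilon$ agree with this field at the nodes of element $i$, and be zero at all nodes outside the elements of $J$. The elements reproduce affine fields, which gives the equality in \eqref{mesh}. Element $i$ has boundedly many neighbours, each with energy $\mathcal O(\|\varepsilon_i\|^2)$. Hence $\beta=\mathcal O(1)$, and $m_0=\Omega(m)$ if a fixed fraction of the elements have no fixed node. We call such meshes \textit{regular}.

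\section{Structure of Exact Formulations}\label{S:structure}

In this part, we show that every formulation gives rise to a splitting as in Lemma \ref{lm:split}. We differentiate the slack factorization of \cite{GPT} at a generic point. Local expansions of this kind were used by Scheiderer \cite{Sch18} and Fawzi \cite{Faw21} to show that certain sets have no lift at all. Here we use the quadratic term to count blocks.

\begin{lemma}\label{lm:hess}
Let $G\neq\emptyset$ have a lift with $n$ blocks of order at most $d$. Let $\ell_y$ be affine functions, nonnegative on $G$, that depend smoothly and semialgebraically on a point $y$ of a nonempty smooth semialgebraic manifold $\mathcal Y$. Then there are a point $x\in\mathcal Y$ and at most $(d-1)n$ subspaces $H_\nu$ of the tangent space at $x$, each of dimension at most $d-1$, with the following property. For every $w\in G$ with $\ell_x(w)=0$, the Hessian of $y\mapsto\ell_y(w)$ at $x$ belongs to $K(H_1,H_2,\dots)$.
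\end{lemma}
\begin{proof}
Treat the linear inequalities as further blocks of order one. Take a relative interior point of the set of feasible $(w,\xi)$. The kernel of each block at that point is contained in its kernel at every feasible point. Add the linear equations expressing this, and compress the block to the orthogonal complement of the kernel. The lift is now strictly feasible.

Add a constant block $Z_0=1$. By conic duality, for every $y$ there are $Y_\nu\succeq0$ such that
$$
\ell_y(w)=\sum_\nu\la Z_\nu(w,\xi),Y_\nu\ra\qquad\text{for all feasible }(w,\xi).
$$
Write $Y_\nu=\sum_tb_{\nu t}b_{\nu t}^T$ with pairwise orthogonal vectors $b_{\nu t}$.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is smooth on a dense open set \cite{BCR}. So on some nonempty open subset of $\mathcal Y$ we may take each $b_{\nu t}(y)$ to be smooth, and either identically zero or nowhere zero. Discard the zero vectors and fix $x$ in this subset. Near $x$,
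$$
\ell_y(w)=\sum_{\nu,t}\big\|Z_\nu(w,\xi)^{1/2}\,b_{\nu t}(y)\big\|^2 .
$$
If $\ell_x(w)=0$, then $Z_\nu b_{\nu t}(x)=0$ for all $\nu$ and $t$. The Hessian is therefore $2\sum_{\nu,t}D_{\nu t}^TZ_\nu D_{\nu t}$, where $D_{\nu t}$ is the derivative of $b_{\nu t}$ at $x$.

A block with no vectors contributes nothing. A block with as many vectors as its order has $Z_\nu=0$. This disposes of all blocks of order one. Each remaining block has at most $d-1$ vectors. The range of $D_{\nu t}^TZ_\nu D_{\nu t}$ lies in $D_{\nu t}^T\big(b_{\nu t}(x)^\perp\big)$, a subspace of dimension at most $d-1$ that does not depend on $w$.
\end{proof}

\begin{remark}\label{rm:ave}
The lemma contains the theorem of \cite{Faw,Ave} that $\{P\in S_p^+\colon\tr P=1\}$ needs blocks of order $p$, for $p\ge2$. Take $\ell_y(P)=\la Py,y\ra$ with $y\ne0$. For a unit vector $u\perp x$ and $P=uu^T$, the Hessian is $2uu^T$, so $u$ lies in some $H_\nu$. Finitely many $H_\nu$ thus cover $x^\perp$, and $d-1\ge p-1$.
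\end{remark}

\begin{theorem}\label{th:structure}
\mbox{}
\begin{enumerate}
\item Suppose there is a formulation with $n$ blocks of order at most $d$. Then there are at most $(d-1)n$ subspaces of $\R^{LN}$, of dimension at most $d-1$, such that $I_L\otimes A(E)\in K(H_1,H_2,\dots)$ for all $E\in Q^m$.
\item Suppose $A(E)\in K(H_1,\dots,H_n)$ for all $E\in Q^m$, where $\dim H_\nu\le d-1$. Then there is a formulation with $Ln$ blocks of order at most $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $y=(y_1,\dots,y_L)\in\R^{LN}$, let
$$
\ell_y=\sum_j\big(\gamma_j-2\la f_j,y_j\ra+\la A(E)y_j,y_j\ra\big).
$$
This affine function is nonnegative on $\mathcal F$. For $E\in Q^m$ and $x\in\R^{LN}$, let $w(E,x)\in\mathcal F$ be the point with $f_j=A(E)x_j$ and $\gamma_j=\la f_j,x_j\ra$. Then
$$
\ell_y(w(E,x))=\sum_j\la A(E)(y_j-x_j),y_j-x_j\ra .
$$
If $E$ is interior to $Q^m$, then $w(E,y)$ is a local minimizer of $\ell_y$ on the convex set $G$, with value zero. Hence $\ell_y\ge0$ on all of $G$. Lemma \ref{lm:hess} now gives item 1, since the Hessian at $y=x$ is $2I_L\otimes A(E)$ whatever $x$ is.

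For item 2, let the columns of $V_\nu$ be a basis of $H_\nu$. Impose the equation $A(E)=\sum_\nu V_\nu W_\nu V_\nu^T$ with new unknowns $W_\nu$, and apply Lemma \ref{lm:split} to each load.
\end{proof}

For $L=1$ and $d=2$ the two items match exactly. The least number of blocks is the least number of fixed vectors $h_\nu$ such that every admissible $A(E)$ is a nonnegative combination of the $h_\nu h_\nu^T$. This is the algebraic form of the stiffness matrix of a truss.

\section{Number of Blocks}\label{S:number}

Let $n_d$ be the least number of blocks of order at most $d$ in a formulation. In this part, we determine the size of $n_d$. The letters $c_k$ and $C_k$ denote positive constants that depend only on $k$.

\subsection{Splitting the Materials}

We need one lemma in each direction. For $p=1$, the existence of a finite family in the first lemma goes back to Motzkin and Wasow \cite{MW}.

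\begin{lemma}\label{lm:round}
Let $r>0$ and $1\le p\le k$. There are at most $k(\sqrt\kappa+3)^{k-p}$ subspaces of $\R^k$ of dimension $p$ with $Q\subseteq K(H_1,H_2,\dots)$.
\end{lemma}
\begin{proof}
Let $h=\lceil\sqrt\kappa/2\rceil$. For each index $a$, fix a set $I_a$ of $k-p$ indices different from $a$. Take all the subspaces
$$
\{v\colon v_b=\theta_bv_a\ \text{for}\ b\in I_a\},\qquad\theta_b\in[-1,1]\cap h^{-1}\mathbb Z .
$$
There are at most $k(2h+1)^{k-p}$ of them, and their union contains the coordinate axes. Call their cone $K$.

Let $u$ be a unit vector whose largest entry in modulus is $u_a$. Round the ratios $u_b/u_a$, $b\in I_a$, to neighbouring grid points at random, independently and without bias. The resulting vector $\tilde u$ lies in one of the subspaces. The expectation of $\tilde u\tilde u^T$ is $uu^T$ plus a diagonal matrix with entries at most $1/(4h^2)\le1/\kappa$. Hence $uu^T+\kappa^{-1}I\in K$. Every $U\in Q$ has the form $rI+\sum_l\pi_lu_lu_l^T$ with $\pi_l\ge0$ and $\sum_l\pi_l\le\kappa r$, so $U\in K$.
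\end{proof}

For a unit vector $u\in\R^k$, denote by $P_u\defeq I_M\otimes uu^T$ the corresponding projector on $(\R^k)^M$.

\begin{lemma}\label{lm:cover}
Let $H_1,\dots,H_n\subseteq(\R^k)^M$ have dimension at most $p$, where $1\le p\le k$, and let $\delta>0$. Suppose that for every unit vector $u$ there is $G_u\in K(H_1,\dots,H_n)$ of rank at least $M$ with $\|G_u-P_u\|_2\le\delta^2$. Then $n\ge c_kM\delta^{p-k}$.
\end{lemma}
\begin{proof}
The rank condition gives $n\ge M/k$. We may therefore assume that $\eta\defeq(2\sqrt k+1)\delta\le1/2$. Call $H_\nu$ \textit{close} to $u$ if it contains a unit vector $h$ with $\|h-P_uh\|\le2\sqrt k\,\delta$.

We first show that many subspaces are close to each $u$. Write $G_u=\sum_\nu W_\nu$, where $W_\nu\succeq0$ has range in $H_\nu$. We have $\tr G_u\ge\tr(P_uG_u)\ge3M/4$ and $\tr((I-P_u)G_u)\le kM\delta^2$. If $H_\nu$ is not close to $u$, then
$$
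\tr W_\nu\le\frac{\tr((I-P_u)W_\nu)}{4k\delta^2}.
$$
These terms have total trace at most $M/4$. Every term has trace at most $2p$, because $W_\nu\preceq G_u\preceq2I$. So at least $M/(4p)$ subspaces are close to $u$.

Next we bound the measure of the set of $u$ close to a given $H_\nu$. The unit sphere of $H_\nu$ has a $\delta$-net with at most $C_k\delta^{1-p}$ points. Regard them as $k\times M$ matrices. If $H_\nu$ is close to $u$, some net point $h$ satisfies $\|h-uu^Th\|_F\le\eta$. If $u$ and $v$ both satisfy this inequality for the same $h$, then $\|h^Tu\|\ge1/2$ and
$$
\|(I-vv^T)u\|\,\|h^Tu\|=\|(I-vv^T)uu^Th\|_F\le2\eta .
$$
Thus each net point accounts only for vectors within $4\eta$ of one line. These have normalized measure at most $C_k\delta^{k-1}$ on the sphere. Averaging over $u$ gives $M/(4p)\le nC_k\delta^{k-p}$.
\end{proof}

\subsection{Matching Bounds}

\begin{theorem}\label{th:count}
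Let $2\le d\le k+1$. If $r>0$, then
$$
c_k\,m_0L\,(\kappa/\beta)^{(k+1-d)/2}\ \le\ n_d\ \le\ kq\,mL\,(\sqrt\kappa+3)^{k+1-d}.
$$
On regular meshes, therefore, $n_d=\Theta\big(mL\kappa^{(k+1-d)/2}\big)$. If $r=0$, then $n_{k+1}\le qmL$, and no formulation has blocks of order at most $k$ only.
\end{theorem}
\begin{proof}
For the upper bound, take the subspaces of Lemma \ref{lm:round} with $p=d-1$, and apply item 2 of Theorem \ref{th:structure} to the subspaces $B_{i,l}^TH_\nu$. For $r=0$ use $B_{i,l}^T\R^k$.

For the lower bound, let $E_i=rI+\rho'uu^T$ for $i\in J$, and $E_i=rI$ otherwise. Put $M=m_0L$. By \eqref{mesh},
$$
G_u\defeq\frac1{\rho'}\,I_L\otimes R^TA(E)R=P_u+\frac r{\rho'}\,I_L\otimes R^TA(I)R .
$$
So $G_u\succeq P_u$ and $\|G_u-P_u\|_2\le2\beta r/\rho$. By item 1 of Theorem \ref{th:structure}, all the $G_u$ lie in the cone of at most $(d-1)n_d$ subspaces of dimension at most $d-1$. For $r>0$, apply Lemma \ref{lm:cover} with $\delta^2=2\beta/\kappa$. For $r=0$, the lemma applies with every $\delta>0$, which is impossible if $d\le k$.
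\end{proof}

\subsection{A Fixed Load}\label{SS:fixed}

One might hope to do better with a formulation built for the data of a single instance. We show that in general this does not help. The valid inequalities in the proof are the squared form of those behind the saddle function of \cite{KNX}.

\begin{theorem}\label{th:fixed}
Let $r>0$, $L=1$ and $2\le d\le k+1$. Let the mesh consist of linear triangles or tetrahedra, with $A(I)\succ0$. Choose $J$ as in Section \ref{S:conic}, among elements all of whose edges are shared with other elements. Then there are $f$ and $\gamma$ with the following property. If $G\cap Q^m$ is the feasible set of \eqref{FMO}, then every lift of $G$ with blocks of order at most $d$ has at least $c_km_0(\kappa/\beta)^{(k+1-d)/2}$ blocks.
\end{theorem}
\begin{proof}
Here $q=1$, and we write $B_i$ for $B_{i,1}$.

\textit{Step 1: the load.} Let $\mathcal X$ be the space of displacements with zero strain on $J$. Consider $l\notin J$ with $B_l\ne0$. If $l$ touches $i\in J$, translating the nodes of $i$ alone strains $l$. If $l$ touches no member of $J$, its free nodes can be moved at will. In both cases $B_l$ does not vanish on $\mathcal X$. Hence a generic $\bar x\in\mathcal X$ has $B_l\bar x\ne0$ for all these $l$.

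Let $\mathcal D$ be the space of $D\in(S_k)^m$ that vanish on $J$. The map $D\mapsto A(D)\bar x$ sends $\mathcal D$ onto $\R^N$. Indeed, $D_lB_l\bar x$ ranges over $\R^k$, so a displacement orthogonal to the image has zero strain outside $J$. It then stretches no edge of the mesh. So it has zero strain everywhere, and it vanishes.

Put $f=\frac32rA(I)\bar x$ and $\gamma=\la f,\bar x\ra$. The Cauchy--Schwarz inequality gives $ff^T/\gamma\preceq\frac32rA(I)$. It also shows that
$$
\ell_y(E)\defeq\la A(E)y,y\ra-\la f,y\ra^2/\gamma
$$
is nonnegative on the feasible set.

\textit{Step 2: tight designs.} Let $E'_i\in Q$ be arbitrary for $i\in J$, and let $E'_i=\frac32rI$ otherwise. The vector $\la f,y\ra f/\gamma-A(E')y$ tends to zero as $y\to\bar x$, uniformly in $E'$. For $y$ near $\bar x$, the maps $D\mapsto A(D)y$ on $\mathcal D$ have uniformly bounded right inverses. So there is an open ball $\mathcal Y$ around $\bar x$, on which $\la f,y\ra>0$, with the following property. For every $y\in\mathcal Y$ and every $E'$, some $D\in\mathcal D$ with all $\|D_i\|_2<r/2$ satisfies
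$$
A(E)y=\la f,y\ra f/\gamma,\qquad E=E'+D .
$$
This design has compliance $\gamma$ and $\ell_y(E)=0$. Outside $J$ it satisfies $rI\prec E_i\prec2rI$. If the $E_i'$ are interior to $Q$, then $E$ is interior to $Q^m$. As in Theorem \ref{th:structure}, it follows that $\ell_y\ge0$ on $G$.

\textit{Step 3: counting.} Let $x\in\mathcal Y$ be given by Lemma \ref{lm:hess}. Apply Step 2 with $y=x$ and $E'_i=rI+\rho'uu^T$ for $i\in J$. The Hessian is $2(A(E)-ff^T/\gamma)$. Let
$$
G_u=\frac1{\rho'}R^T\big(A(E)-ff^T/\gamma\big)R .
$$
Then $\|G_u-P_u\|_2\le2\beta r/\rho'\le4\beta/\kappa$. Since $R^TA(E)R\succ0$, the rank of $G_u$ is at least $km_0-1\ge m_0$. Lemma \ref{lm:cover} with $M=m_0$ completes the proof.
\end{proof}

\section{Elimination of the Material}\label{S:reduced}

The objective of \eqref{FMO} involves only the traces of the materials, so a formulation need not contain the matrices $E_i$. In this part, we find how much can be gained by dropping them. Fix $\gamma>0$ and denote
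$$
\mathcal T\defeq\{(t,f_1,\dots,f_L)\colon\exists\,E\in Q^m\ \text{with}\ \tr E_i\le t_i,\ c(A(E),f_j)\le\gamma\ \text{for all }i,j\}.
$$
Problem \eqref{FMO} is to minimize $\sum_it_i$ over the section of $\mathcal T$ at the given loads. Element-dependent trace bounds, as in \cite{KNX}, are linear constraints on $t$. Let $d^*$ be the least $d$ such that $\mathcal T$ has a lift with blocks of order at most $d$. This is the \textit{semidefinite extension degree} of $\mathcal T$ in the sense of \cite{Ave}.

\begin{theorem}\label{th:reduced}
Let $p=\min\{k,L\}$ and $\bar p=\min\{k,qL\}$, and assume $m_0>p$.
\begin{enumerate}
\item If $r=0$, then $p+1\le d^*\le\bar p+1$.
\item If $r>0$, then $\max\{2,p\}\le d^*\le\max\{2,\bar p\}$.
\end{enumerate}
The bounds coincide for linear triangles and tetrahedra, where $q=1$, and for all elements when $L\ge k$.
\end{theorem}

We prove the lower bounds in \S\ref{SS:lower} and the upper bounds in \S\ref{SS:element}. The tool for the latter is prepared in \S\ref{SS:sos}.

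\subsection{Lower Bounds}\label{SS:lower}

Choose distinct elements $i_0,i_1,\dots,i_p\in J$. The obstruction will sit in $i_0$, and the element $i_j$ will serve to adjust the $j$th compliance to $\gamma$. Pass to the section of $\mathcal T$ on which $f_j=0$ for $j>p$, and $t_i=kr$ for all other elements. These other elements are then filled with $rI$. Put $\tau_j=t_{i_j}-kr$ for $0\le j\le p$.

Let $\mathcal Y$ be the manifold of tuples $Y=(y_1,\dots,y_p)$ of pairwise orthogonal vectors in $\R^p\subseteq\R^k$ with $0<\|y_j\|<\eta$. Fix a unit vector $e\in\R^k$. Let $v_j=v_j(Y)$ be the image under $R$ of the strain that is $y_j$ on $i_0$, is $a_je$ on $i_j$, and is zero on the rest of $J$. The numbers $\eta>0$ and $a_j>0$ are chosen below. Define
$$
\ell_Y\defeq\tau_0+\sum_{j=1}^p\|y_j\|^{-2}\big(\gamma-2\la f_j,v_j\ra+r\la A(I)v_j,v_j\ra+a_j^2\tau_j\big).
$$
If $E$ is a design for a point of the section, then \eqref{mesh} gives
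\begin{equation}\label{valid}
\ell_Y\ \ge\ \sum_j\|y_j\|^{-2}\big(\gamma-2\la f_j,v_j\ra+\la A(E)v_j,v_j\ra\big)\ \ge\ 0 .
\end{equation}

Let $X=(x_1,\dots,x_p)\in\mathcal Y$, and let $P\in S_p$ be padded with zeros to order $k$. Determine $\tau_1,\dots,\tau_p$ from
\begin{equation}\label{adjust}
r\la A(I)v_j(X),v_j(X)\ra+\la Px_j,x_j\ra+a_j^2\tau_j=\gamma .
\end{equation}
Put $E_{i_0}=rI+P$ and $E_{i_j}=rI+\tau_jee^T$. Let $w_X(P)$ be the point with $t_i=\tr E_i$ and $f_j=A(E)v_j(X)$. It depends affinely on $P$. Since $\tr P=\sum_j\|y_j\|^{-2}\la Py_j,y_j\ra$, we have
\begin{equation}\label{slackT}
\ell_Y(w_X(P))=\sum_j\|y_j\|^{-2}\big\la A(E)(v_j(Y)-v_j(X)),\,v_j(Y)-v_j(X)\big\ra .
\end{equation}
Choose $a_j$ so that \eqref{adjust} gives $\tau_j=\rho'/2$ at $X=0$. Then choose $\eta$ so small that $0\le\tau_j\le\rho'$ whenever $X\in\mathcal Y$, $P\succeq0$ and $\tr P\le\rho'$. For all such $X$ and $P$, the point $w_X(P)$ belongs to the section.

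\paragraph{Case 1: $r>0$.}
The Hessian of \eqref{slackT} at $Y=X$ is not zero, so $d^*\ge2$ by Lemma \ref{lm:hess}.

Now fix $X$. Suppose that $P\in S_p$ and that $w_X(P)$ belongs to $\mathcal T$, with some design $E'$. As $\ell_X(w_X(P))=0$, equality holds in \eqref{valid}, and so $A(E')v_j(X)=f_j=A(E)v_j(X)$. Taking the inner product with $R\varepsilon$, for $\varepsilon$ supported on $i_0$, gives $(E'_{i_0}-rI)x_j=Px_j$ for all $j$. Thus $P$ is the leading block of $E'_{i_0}-rI$. It follows that $\{P\in S_p^+\colon\tr P\le\rho'\}$ is an affine preimage of $\mathcal T$. Remark \ref{rm:ave} gives $d^*\ge p$.

\paragraph{Case 2: $r=0$.}
Suppose $\mathcal T$ has a lift with blocks of order at most $d$, and let $X$ and $H_\nu$ be given by Lemma \ref{lm:hess}. For a unit vector $u\in\R^p$ and $P=\rho uu^T$, formula \eqref{slackT} becomes
$$
\rho\sum_j\|y_j\|^{-2}\la u,y_j-x_j\ra^2 .
$$
Use the orthonormal basis $x_j/\|x_j\|$ of $\R^p$. Represent a tangent vector $(\dot y_1,\dots,\dot y_p)$ by the matrix $\Omega$ with columns $\dot y_j/\|x_j\|$. The tangent space consists of all sums of a skew-symmetric and a diagonal matrix, and the Hessian is $2\rho\|\Omega^Tu\|^2$.

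This nonzero form is a sum of squares of linear forms from the $H_\nu$. Each of them vanishes where $\Omega^Tu=0$. So for every $u$, some $H_\nu$ contains a linear form of norm one of the type
$$
h(\Omega)=u^T\Omega v=\la\Omega,T\ra,\qquad T=uv^T .
$$
The form $h$ determines the entries $T_{aa}$ and the differences $T_{ab}-T_{ba}$. As $T$ has rank one, $T_{ab}T_{ba}=T_{aa}T_{bb}$, so each $T_{ab}$ has at most two possible values. Hence a given $h\ne0$ arises from only finitely many $u$.

The semialgebraic set of these pairs $(u,h)$ therefore has dimension at most $d-2$, the largest possible dimension of the unit sphere of an $H_\nu$. It projects onto the unit sphere of $\R^p$. We conclude that $d\ge p+1$.

\subsection{Sums of Squares of Low Rank}\label{SS:sos}

A function on a product $\mathcal A\times\mathcal B$ has \textit{rank} at most $d$ if it equals $\la\phi(a),\psi(b)\ra$ for some maps $\phi$ and $\psi$ into $\R^d$. Let $\Sigma_d$ be the class of finite sums of squares of such functions. This class is preserved by addition, by substitutions in $a$ or in $b$, and by multiplication with a nonnegative function of $a$ or of $b$. Call a function \textit{tame} if it is a finite sum of products of a continuous function of $a$ and a continuous function of $b$.

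Item 1 of the next lemma is the easy half of the factorization theorem of \cite{GPT}. Items 2 and 3 are an elementary version of Scheiderer's local method; see \cite[Proposition 3.5]{Sch21} and \cite[Lemma 3.12]{Sch25}.

\begin{lemma}\label{lm:sos}
\mbox{}
\begin{enumerate}
\item Let $C$ be the convex hull of points $w_a$, and also the solution set of affine inequalities $\ell_b\ge0$. If $\ell_b(w_a)\in\Sigma_d$, then $C$ has a lift with blocks of order $d$.
\item Let $\mathcal A$ and $\mathcal B$ be compact. A function that belongs to $\Sigma_d$ on a product neighbourhood of every point belongs to $\Sigma_d$.
\item Let $g$ be a vector of functions, every linear combination of which has rank at most $d$. Let $H$ be a symmetric matrix of tame functions with $H(a_0,b_0)\succ0$. Then $g^THg\in\Sigma_d$ near $(a_0,b_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, let $\ell_b(w_a)=\sum_\nu\la\phi_\nu(a),\psi_\nu(b)\ra^2$. Then $C$ is the set of $w$ for which there are $Z_\nu\in S_d^+$ with $\ell_b(w)=\sum_\nu\psi_\nu(b)^TZ_\nu\psi_\nu(b)$ for all $b$. Finitely many of these linear equations imply the others.

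For item 2, take a finite cover by products. Their sides generate finite partitions of $\mathcal A$ and $\mathcal B$, and each product of two cells lies in a member of the cover. Multiply the local representations by the indicator functions of the cells and add.

For item 3, first let $h$ be a tame function with $h_0=h(a_0,b_0)>0$. Write
$$
h=h_0+\phi_0(a)+\psi_0(b)+\sum_{t=1}^n\phi_t(a)\psi_t(b),
$$
with continuous functions that vanish at $a_0$ or $b_0$. Choose $\eta>0$ with $n\eta^2<h_0$, and use
$$
\phi_t\psi_t+\eta^2=\tfrac12(\eta+\phi_t)(\eta+\psi_t)+\tfrac12(\eta-\phi_t)(\eta-\psi_t).
$$
Locally all these factors are positive. The remainder $h_0-n\eta^2+\phi_0+\psi_0$ is locally a positive function of $a$ plus a positive function of $b$. So $h\in\Sigma_1$ near $(a_0,b_0)$.

Now take a basis $v_\nu v_\nu^T$ of the symmetric matrices, and $\eta'>0$ so small that $H'=H(a_0,b_0)-\eta'\sum_\nu v_\nu v_\nu^T\succeq0$. Then $H=H'+\sum_\nu h_\nu v_\nu v_\nu^T$, where the $h_\nu$ are tame and equal $\eta'$ at $(a_0,b_0)$. Both $g^TH'g$ and the terms $h_\nu\la v_\nu,g\ra^2$ are locally in $\Sigma_d$.
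\end{proof}

The next lemma is the step at which the block order drops by one. We write $\|x\wedge z\|^2=\sum_{i<j}(x_iz_j-x_jz_i)^2$, which belongs to $\Sigma_2$ as a function of $(z,x)$.

\begin{lemma}\label{lm:key}
Let $2\le s<k$ and $\eta>0$. Let $\mathcal A$ be the set of linearly dependent tuples $(u,z_1,\dots,z_s)$ of unit vectors in $\R^k$. Let $\mathcal B$ be the set of matrices $X=(x_1,\dots,x_s)\in\R^{k\times s}$ with $\|X\|_2\le1$. Then
$$
u^T(I-XX^T)u+\eta D\ \in\ \Sigma_s,\qquad\text{where }D\defeq\sum_{j=1}^s\|x_j\wedge z_j\|^2 .
$$
\end{lemma}
\begin{proof}
The set $\mathcal A$ is compact. We split $\mathcal B$ into two compact parts according to the least singular value of $X$.

\textit{Case 1: $\sigma_{\min}(X)\le1/2$.} Put $W=I-XX^T$ and fix $X^0$. The kernel of $W$ at $X^0$ has dimension $s'\le s-1$. Split $u=(u_1,u_2)$ and $W$ according to this kernel and its orthogonal complement. Near $X^0$ we have $W_{22}\succ0$, and
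$$
u^TWu=u_1^T(W_{11}-W_{12}W_{22}^{-1}W_{21})u_1+g^TW_{22}g,\qquad g=u_2+W_{22}^{-1}W_{21}u_1 .
$$
The Schur complement is positive semidefinite of order $s'$, so the first term is in $\Sigma_s$. Every linear combination of the entries of $g$ has rank at most $s'+1\le s$. By items 3 and 2 of Lemma \ref{lm:sos}, $u^TWu\in\Sigma_s$. Also $D\in\Sigma_2\subseteq\Sigma_s$.

\textit{Case 2: $\sigma_{\min}(X)\ge1/2$.} Write $I-XX^T=\sum_{l=1}^k\mu_lw_lw_l^T$ with $0\le\mu_l\le1$. Each unit eigenvector $w_l$ can be taken in the range of $X$ or orthogonal to it. Since $\sum_l\mu_l\le k$, it suffices to prove that
$$
F\defeq\la w,u\ra^2+\frac\eta kD\ \in\ \Sigma_s .
$$
Here the second variable is the pair $b=(X,w)$, with a unit vector $w$ of one of the two kinds. Each kind gives a compact set of pairs, so we may work near a point $(a_0,b_0)$. If $F(a_0,b_0)>0$, use item 3 of Lemma \ref{lm:sos} with $g=1$.

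Suppose $F(a_0,b_0)=0$. Then $z_j^0$ is parallel to $x_j^0$, so the $z_j^0$ are linearly independent. Near the point, define
$$
\tilde z_j=\frac{z_j}{\la z_j,z_j^0\ra},\qquad
\tilde x_j=\frac{x_j}{\la x_j,z_j^0\ra},\qquad
\Delta_j=\tilde x_j-\tilde z_j\in(z_j^0)^\perp .
$$
We have $D=\sum_j\la x_j,z_j^0\ra^2\|\Delta_j\wedge z_j\|^2$. This is a quadratic form in $\Delta=(\Delta_1,\dots,\Delta_s)$ with tame coefficients, and it is positive definite at the point. Every linear function of $\Delta$ has the form $\phi(a)+\psi(b)$.

By the definition of $\mathcal A$, we have $u=\sum_j\alpha_j\tilde z_j$ with a continuous vector $\alpha=\alpha(a)\ne0$. Put $v_j=\la w,\tilde x_j\ra$, which depends only on $b$. Then
$$
\la w,u\ra=\la\alpha,v\ra-\sum_j\alpha_j\la w,\Delta_j\ra .
$$
If $w$ is orthogonal to the range of $X$, then $v=0$, and item 3 applies with $g=\Delta$.

If $w$ is in the range of $X$, then $v\ne0$, and $\la\alpha,v\ra=0$ at the point. Choose an orthonormal basis of $\R^s$ whose first two vectors are parallel to $\alpha(a_0)$ and $v(b_0)$. Let $\alpha'$ and $v'$ be the coordinates in this basis, and set
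$$
g_0\defeq\frac{\la\alpha,v\ra}{\alpha_1'v_2'}
=\frac{v_1'}{v_2'}+\frac{\alpha_2'}{\alpha_1'}+\sum_{t=3}^s\frac{\alpha_t'}{\alpha_1'}\cdot\frac{v_t'}{v_2'} .
$$
A linear combination of $g_0$ and $\Delta$ is a function of $a$, plus a function of $b$, plus $s-2$ products. So it has rank at most $s$. Finally, $F$ is a quadratic form in $(g_0,\Delta)$ with tame coefficients, positive definite at the point. Item 3 applies again.
\end{proof}

\subsection{The Element Problem}\label{SS:element}

Let $s=qL$. By Lemma \ref{lm:split}, $\mathcal T$ is obtained by linear constraints and projection from $m$ copies of the set
$$
\mathcal C_s\defeq\{(t,\sigma_1,\dots,\sigma_s,g_1,\dots,g_s)\colon\exists\,U\in Q\ \text{with}\ \tr U\le t,\ c(U,\sigma_j)\le g_j\ \text{for all }j\}.
$$
It remains to lift $\mathcal C_s$.

\paragraph{Case 1: $r=0$.}
The definition is a lift with blocks of order at most $k+1$. For order $s+1$, let $S=(\sigma_1,\dots,\sigma_s)$, and denote its rows by $S_1,\dots,S_k$. Membership in $\mathcal C_s$ is equivalent to the existence of $U$ and $\Gamma$ with
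$$
\begin{pmatrix}U&S\\S^T&\Gamma\end{pmatrix}\succeq0,\qquad\tr U\le\min\{t,\rho\},\qquad\Gamma_{jj}\le g_j ,
$$
since we may take $\Gamma=S^TU^\dagger S$. For given $\Gamma$, the least possible $U$ is $S\Gamma^\dagger S^T$. So the conditions become $\Gamma\succeq0$, $\Gamma_{jj}\le g_j$ and $\sum_lc(\Gamma,S_l^T)\le\min\{t,\rho\}$. These take $k$ blocks of order $s+1$.

\paragraph{Case 2: $r>0$ and $s\ge k$.}
Lemma \ref{lm:round} with $p=1$ and Lemma \ref{lm:split} express the compliance constraints by blocks of order two. The constraint $U\succeq rI$ has order $k$.

\paragraph{Case 3: $r>0$ and $s<k$.}
As $\mathcal C_1$ is a section of $\mathcal C_2$, we assume $s\ge2$. We construct a lift with blocks of order $s$ from item 1 of Lemma \ref{lm:sos}.

\textit{The inequalities.} For $b=(\tau,\lambda,y)$ with $\tau\ge0$, $\lambda_j\ge0$ and $y_j\in\R^k$, put $W=\sum_j\lambda_jy_jy_j^T$ and
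$$
\ell_b\defeq\tau t+\sum_j\lambda_j\big(g_j-2\la\sigma_j,y_j\ra\big)+\max_{U\in Q}\la W-\tau I,U\ra .
$$
The maximum equals $r\tr(W-\tau I)+\rho'(\mu-\tau)$, where $\mu=\max\{\tau,\lambda_{\max}(W)\}$. By the definition of compliance, $\ell_b\ge0$ on $\mathcal C_s$.

For a point outside $\mathcal C_s$, the minimax theorem gives $\tau\ge0$ and $\lambda\ge0$ such that
$$
\tau(\tr U-t)+\sum_j\lambda_j\big(c(U,\sigma_j)-g_j\big)>0\qquad\text{for all }U\in Q .
$$
Let $U_*$ minimize the left side, and put $y_j=U_*^{-1}\sigma_j$. The optimality condition says that $U_*$ maximizes $\la W-\tau I,U\ra$ over $Q$. Then $\ell_b$ equals minus the minimum, so it is negative. Hence the inequalities $\ell_b\ge0$ describe $\mathcal C_s$.

\textit{The points.} For each point of $\mathcal C_s$ choose a matrix $U$ as in the definition, and let $V$ be the span of the $\sigma_j$. Replace $U$ by the block diagonal matrix that is $((U^{-1})_{VV})^{-1}$ on $V$ and $rI$ on $V^\perp$. We have $rI\preceq((U^{-1})_{VV})^{-1}\preceq U_{VV}$. So the new matrix lies in $Q$, has no larger trace, and has the same compliances.

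Put $P=U-rI$ and $\zeta_j=U^{-1}\sigma_j$. Choose unit vectors $z_j$ with $\zeta_j\in\R z_j$. The $\zeta_j$ span $V$, which contains the range of $P$. Hence $P=\sum_{l=1}^k\pi_lu_lu_l^T$, with $\pi_l\ge0$ and unit vectors $u_l$ in the span of the $z_j$.

\textit{The slack.} Expanding shows that the value of $\ell_b$ at the point is
\begin{align}
&\tau(t-\tr U)+\sum_j\lambda_j\big(g_j-\la\sigma_j,\zeta_j\ra\big)+(\mu-\tau)(\rho'-\tr P)\label{first}\\
&\qquad+\la\mu I-W,P\ra+\sum_j\lambda_j\la U(y_j-\zeta_j),y_j-\zeta_j\ra .\label{second}
\end{align}
The terms in \eqref{first} belong to $\Sigma_1$. Let $X$ have the columns $x_j=(\lambda_j/\mu)^{1/2}y_j$, with $X=0$ if $\mu=0$. Then $W=\mu XX^T$ and $\|X\|_2\le1$. Put
$$
U_j=U-\tfrac r2(I-z_jz_j^T),\qquad\eta=\frac r{2\rho}.
$$
Since $(I-z_jz_j^T)\zeta_j=0$, the expression \eqref{second} equals
$$
\mu\sum_l\pi_l\big[u_l^T(I-XX^T)u_l+\eta D\big]
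+\mu\big(\tfrac r2-\eta\tr P\big)D
+\sum_j\lambda_j\la U_j(y_j-\zeta_j),y_j-\zeta_j\ra .
$$
The first sum is in $\Sigma_s$ by Lemma \ref{lm:key}. The middle term is in $\Sigma_2$, because $\tr P\le\rho$.

For the last sum, note that $U_j\succeq\frac r2I$ and $\tr U_j\le\rho$. By Lemma \ref{lm:round}, with $r/2$ in place of $r$, $U_j$ is a nonnegative combination of fixed matrices $h_\nu h_\nu^T$. Each function $\la h_\nu,y_j\ra-\la h_\nu,\zeta_j\ra$ has rank at most two, so this sum is in $\Sigma_2$.

The slack thus belongs to $\Sigma_s$. This completes the proof of Theorem \ref{th:reduced}.\hfill\rule{2mm}{2mm}

\section{Examples}\label{S:examples}

Below, we write out the results for plane and spatial elasticity.

Suppose first that the material is kept. In the plane, Theorem \ref{th:count} gives, per element and load, $\Theta(1)$ blocks of order four, $\Theta(\sqrt\kappa)$ blocks of order three, or $\Theta(\kappa)$ blocks of order two. In space it gives $\Theta(1)$ blocks of order seven, $\Theta(\sqrt\kappa)$ of order six, or $\Theta(\kappa^{5/2})$ of order two. Linear coupling at the block order of \cite{KNX} is therefore possible, and it costs a factor of order $\sqrt{\rho/r}$ in the number of blocks.

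Table \ref{Tb:order} gives the least block order when the material is eliminated.

\begin{table}[ht]
\begin{center}
\caption{Least Block Order on Simplicial Meshes}\label{Tb:order}
\begin{tabular}{|l|c||c|c|c|c|c|c|}\hline
elements & bound & $L=1$ & $L=2$ & $L=3$ & $L=4$ & $L=5$ & $L\ge6$\\ \hline
triangles & $r=0$ & 2&3&4&4&4&4\\
triangles & $r>0$ & 2&2&3&3&3&3\\ \hline
tetrahedra & $r=0$ & 2&3&4&5&6&7\\
tetrahedra & $r>0$ & 2&2&3&4&5&6\\ \hline
\end{tabular}
\end{center}
\end{table}

Two points remain open. The second-order cone program for $L=2$ and $r>0$ has a number of cones per element that depends only on $k$ and $\kappa$, but our compactness argument does not estimate this number. For $q>1$ and $L<k$, the bounds of Theorem \ref{th:reduced} need not coincide.

\section*{Appendix: Nuclear Norm}

Suppose that $r=0$, that the trace is unrestricted, and that the sum of the compliances is bounded by $\gamma$, as in the weighted problems of \cite{BDLT,CL}. An element with stresses $S=(\sigma_1,\dots,\sigma_n)$ then has least cost $\|S\|_*^2/\gamma$, where $\|\cdot\|_*$ is the nuclear norm. In this part, we find the least block order for this norm. Descriptions without auxiliary variables are studied in \cite{SPW}.

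\begin{theorem}
Let $2\le k\le n$. The least block order in a lift of the ball $\{S\in\R^{k\times n}\colon\|S\|_*\le1\}$ is $k+1$ if $n>k$, and $k$ if $n=k$. In particular, the nuclear norm of $2\times3$ matrices is not second-order cone representable.
\end{theorem}
\begin{proof}
The ball is the convex hull of the matrices $uv^T$ with unit vectors $u$ and $v$. It is described by the inequalities $\ell_Y(S)=1-\la Y,S\ra\ge0$, where $YY^T=I_k$. The slack is
$$
\ell_Y(uv^T)=\tfrac12\|Y^Tu-v\|^2\ \in\ \Sigma_{k+1},
$$
so order $k+1$ always suffices.

\textit{Case 1: $n>k$.} Let $X$ be the point given by Lemma \ref{lm:hess}, and take a unit vector $z$ with $Xz=0$. The matrices $hz^T$, $h\in\R^k$, are tangent vectors at $X$. For $S=uu^TX$ the slack is $\frac12\|(Y-X)^Tu\|^2$, and its Hessian on these tangent vectors is $\la h,u\ra^2$. So every unit vector $u\in\R^k$ lies in one of finitely many subspaces of dimension at most $d-1$. Hence $d\ge k+1$.

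\textit{Case 2: $n=k$.} The symmetric matrices of trace one in the ball are exactly the positive semidefinite ones. So $d\ge k$ by Remark \ref{rm:ave}.

Now $Y$ is orthogonal, and the slack is $\frac12\|u-Yv\|^2$. We show that it belongs to $\Sigma_k$ for $Y$ near a given $Y_0$. For a unit vector $a$, put $O=(2aa^T-I)Y_0$. The orthogonal matrix $OY^T$ is close to $2aa^T-I$. It therefore has a simple eigenvalue near $1$, which must be real and hence equal to $1$. Let $a(Y)$ be a continuous unit eigenvector with $a(Y_0)=a$. Then $Y^Ta(Y)=O^Ta(Y)$, and so
$$
\la a(Y),u-Yv\ra=\la a(Y),u-Ov\ra .
$$
The right side has rank at most $k$ as a function of $(u,v)$ and $Y$.

Let $a_\nu$ run through the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. The matrices $a_\nu a_\nu^T$ span $S_k$ and add up to $kI$. For $Y$ near $Y_0$, we can therefore write $I=\sum_\nu\theta_\nu(Y)a_\nu(Y)a_\nu(Y)^T$ with $\theta_\nu(Y)>0$. This gives
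$$
\|u-Yv\|^2=\sum_\nu\theta_\nu(Y)\la a_\nu(Y),u-O_\nu v\ra^2\ \in\ \Sigma_k .
$$
Items 2 and 1 of Lemma \ref{lm:sos} yield a lift with blocks of order $k$.
\end{proof}

The least block order does not change on passing to the polar body \cite[Corollary 1.9]{Sch21}. The same values therefore hold for the spectral norm.

\end{document}
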